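# Cardinality Constrained Mean-Variance Portfolios: A Doubly Exponential Lower Bound for Penalty Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty decomposition algorithm CCMV-PD of Mousavi and Michailidis alternates two closed-form steps while increasing a penalty parameter. We study how far its asymptotic convergence theory can be made quantitative. Our examples have seven assets, cardinality bound three and bounded condition number, and the algorithm starts from equal weights on the first three assets. First, with data of $O(\log N)$ bits, it stays at a constant distance from every local minimizer for $2^N$ sweeps, under every inner stopping rule and every nondecreasing schedule of penalties at least $0.1$. Yet with exact inner loops and a growth factor in $(1,10]$, it converges to the global minimizer. Second, with exact inner loops and growth factor ten, the outcome can depend on the decimal digits of $\ln 2$ times the initial penalty. On one fixed market, the limit is the global minimizer except on a null set of initial penalties of Hausdorff dimension $\log_{10}8$, where it is not even a local minimizer. The examples are degenerate, and must be: on nondegenerate positive definite markets, polynomially many exact outer iterations fix the support.

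## 1 Introduction

An investor who wants to hold at most $k$ of $n$ assets faces the cardinality-constrained mean-variance problem

$$\min_{x\in\mathbb R^n}\ f(x):=x^TAx-\tau\mu^Tx\qquad\text{subject to}\qquad e^Tx=1,\quad x\ge0,\quad \|x\|_0\le k, \tag{1}$$

with covariance matrix $A$ and expected returns $\mu$. Mousavi and Michailidis [1] adapted the penalty decomposition method of Lu and Zhang [2] to (1) so that both block updates have closed forms. Their Theorem 2.2 states that a subsequence of the iterates converges to a local minimizer. It gives no rate.

There is a natural guess for the missing bound. If the data are rational with $L$ bits, the nonzero weights and reduced gradients of the optimal portfolio on any support have size at least $2^{-\mathrm{poly}(L)}$. A penalty of size $2^{\mathrm{poly}(L)}$ should therefore settle the support, and a geometric schedule reaches it in polynomially many outer iterations.

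We prove this guess for nondegenerate markets with $A\succ0$, and show that in general it is wrong by a full exponential. Both the penalty and the number of sweeps may have to be $2^{2^{\Omega(L)}}$. This happens in fixed dimension, with bounded condition number, on runs that do converge to the unique global minimizer. We then show that the success of the algorithm can depend on the decimal expansion of $\ln2$.

**Notation.** A *market* is an instance of (1). Only the product $\tau\mu$ matters, so we take $\tau=1$. We write $\Sigma=\{x\ge0:e^Tx=1\}$ and $x^+=\max(x,0)$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $H_k$ keeps $k$ largest entries in absolute value. The distance from $t$ to the nearest integer is $\langle t\rangle$. Constants in $O(\cdot)$ are absolute, and all arithmetic is exact.

## 2 The Algorithm and the Limits of Its Convergence

### 2.1 CCMV-PD Algorithm

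Let $\mathcal X=\{x:e^Tx=1\}$, $\mathcal Y=\{y\ge0:\|y\|_0\le k\}$ and $q_\rho(x,y)=f(x)+\rho\|x-y\|_2^2$. A *sweep* with penalty $\rho$ is the block coordinate descent step

$$x\leftarrow\operatorname{argmin}_{x\in\mathcal X}q_\rho(x,y),\qquad y\leftarrow H_k(x^+).$$

Outer iteration $j=0,1,\dots$ performs sweeps with penalty $\rho^{(j)}=\zeta^j\rho^{(0)}$, where $\zeta>1$, and ends at $(x^{(j)},y^{(j)})$. The next iteration starts from $y^{(j)}$, subject to a safeguard: if $\min_{x\in\mathcal X}q_{\rho^{(j+1)}}(x,y^{(j)})>\Upsilon$, it starts from a feasible point $x^{\rm feas}$ instead. Here $\Upsilon\ge f(x^{\rm feas})$. The theorem in [1] assumes $\rho^{(0)}\ge\lambda_{\max}(A)+1$, and the experiments there use $(\rho^{(0)},\zeta)=(0.1,10)$.

Following [1], a *saddle point* is a pair in $\mathcal X\times\mathcal Y$ that minimizes $q_\rho$ in each block separately. Accumulation points of an inner loop are saddle points [1, Theorem 2.1]. A run is *exact* if every $(x^{(j)},y^{(j)})$ is such an accumulation point and the outer loop is never stopped. The convergence proof in [1] concerns exact runs.

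### 2.2 Lower Bounds for CCMV-PD Algorithm

All markets in this subsection come from the family of Section 3. They have $n=7$, $k=3$, rational data and $A\succ0$, with condition number bounded by an absolute constant. Each has a unique global minimizer $x^\star$, with support $\{2,3,7\}$. In each, the portfolio

$$\bar x=(0,\tfrac12,\tfrac12,0,0,0,0)$$

is not a local minimizer. All runs on these markets use

$$y^{(0)}_0=x^{\rm feas}=(\tfrac13,\tfrac13,\tfrac13,0,0,0,0).$$

Ties in $H_k$ may be broken arbitrarily. A run *switches* at the first sweep that produces $y_1=0$.

**Theorem 2.1.** *For every integer $N\ge2$ there is a market with $O(\log N)$ bits such that the following hold.*

*(i) Consider any run whose penalties are at least $0.1$ and never decrease, with arbitrary rules for raising the penalty and stopping the inner loops. If a sweep is among the first $2^N$, or has penalty at most $2^N$, then its $y$ has support $\{1,2,3\}$. This $y$ is at $\ell_\infty$-distance at least $1/30$ from every local minimizer of (1).*

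*(ii) Every exact run with $\rho^{(0)}\ge0.1$ and $1<\zeta\le10$ converges to $x^\star$. For $(\rho^{(0)},\zeta)=(0.1,10)$, it switches in outer iteration $\Theta(N)$.*

With the default parameters, the number of outer iterations is thus exponential in the input size. No nondecreasing schedule of penalties at least $0.1$ avoids doubly exponentially many sweeps.

The next theorem shows that the outcome can also depend on arithmetic properties of the penalties.

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $\alpha,\omega,\eta$ be rational with $0<\eta<\omega<1/2$, and let $\nu$ be an integer with $10^\nu\ge C/\eta^2$. Then there is a market, of bit size linear in $\nu$ and the size of $\omega$, on which every exact run with $\zeta=10$ and $\rho^{(0)}\ge0.1$ behaves as follows. Put $\xi=10^\nu\rho^{(0)}\ln2$.*

*(i) The run does not switch in iteration $0$. Suppose it has not switched before iteration $j\ge1$. It switches in iteration $j$ if $\langle10^{j-1}\xi-\alpha\rangle\le\omega-\eta$, and it does not if $\langle10^{j-1}\xi-\alpha\rangle\ge\omega+\eta$.*

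*(ii) The run converges to $x^\star$ if it ever switches, and to $\bar x$ otherwise.*

Below, the *decimals* of $\xi$ are its digits after the decimal point.

**Corollary 2.1.** *Consider exact runs with $\zeta=10$ and $\rho^{(0)}\ge0.1$.*

*(i) There are a market and an integer $\nu$ such that the run converges to $x^\star$ if some decimal of $\xi$ is $0$ or $9$, and to $\bar x$ otherwise. In the first case, the switching iteration is within one of the position of the first such decimal. The initial penalties leading to $\bar x$ form a closed null set of Hausdorff dimension $\log_{10}8$.*

*(ii) For each nonempty digit string $w$ there are an integer $\nu$ and a market $M_w$ with $O(|w|)$ bits such that the run converges to $x^\star$ if the string $w5$ occurs among the decimals of $\xi$, and only if $w$ does. Hence the default parameters $(0.1,10)$ give a local minimizer on every $M_w$ if and only if every finite string occurs in the decimal expansion of $\ln2$.*

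*(iii) Let $I\subset[0.1,\infty)$ be a nonempty open interval. For every $m$ there are $m$ markets such that each subset of them is, for some $\rho^{(0)}\in I$, exactly the set on which the run converges to a local minimizer.*

The property of $\ln2$ in (ii) is expected to hold but, to our knowledge, is unproved; see [12]. Part (iii) says that tuning the single parameter $\rho^{(0)}$ has infinite VC dimension, in the framework of [13], already on seven assets.

### 2.3 An Upper Bound for Nondegenerate Markets

For $A\succ0$ and $1\le|S|\le k$, let $z^S$ minimize $f$ on $\{x\in\mathcal X:x_{S^c}=0\}$. Call the market *nondegenerate* if $z^S_i\ne0$ for every such $S$ and every $i\in S$. Our examples are degenerate, since $z^{\{1,2,3\}}=\bar x$.

**Theorem 2.3.** *There is a polynomial $P$ such that the following hold for every rational market of $L$ bits with $A\succ0$.*

*(i) The family of supports of $y$ at saddle points is the same for all $\rho\ge2^{P(L)}$.*

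*(ii) If the market is nondegenerate, every exact run converges to a local minimizer. The support of $y^{(j)}$ is the same for all $j$ with $\rho^{(j)}\ge\zeta2^{P(L)}$.*

Part (i) also applies to our examples. Their late switches therefore cannot be detected by following the saddle points as $\rho$ grows. They are caused by the intermediate sweeps.

### 2.4 A Comparison to Earlier Results

(i) Lu and Zhang [2] obtain local optimality for convex data when the limit has exactly $k$ nonzero entries. Corollary 2.1(i) shows that [1, Theorem 2.2(ii)] needs a hypothesis of this kind. It is known that the stationarity conditions delivered by such methods are weaker than local optimality [3, 5], and [6] gives a failure example for an augmented Lagrangian method. The delay in Theorem 2.1 is a separate obstruction, since its limit satisfies the hypothesis of Lu and Zhang.

(ii) Later work on penalty decomposition treats more general constraints and inexact or quasi-Newton updates [3, 4]. For convex problems, there are rates for the quadratic penalty method [7] and bounds on the time to identify the active set [8, 9]. We know of no earlier doubly exponential lower bound for penalty decomposition. The closest lower bound we know is the exponential number of supports along a regularization path [10], which requires growing dimension.

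(iii) Two ideas come from the study of linear recurrences. One is the familiar fact that a difference of geometric sequences with close ratios changes sign very late. The other, used by Ouaknine and Worrell [11], is to turn a borderline positivity question into a Diophantine one. Our contribution is to realize both inside CCMV-PD, uniformly as the penalty changes.

## 3 The Seven-Asset Markets

Take the orthogonal vectors $v_0=(1,1,1)$, $v_1=(1,-1,0)$ and $v_2=(1,1,-2)$. Introduce coordinates by

$$(x_1,\,x_2-\tfrac12,\,x_3-\tfrac12)=\sum_{m=0}^2p_mv_m,\qquad (x_4,x_5,x_6)=\sum_{m=0}^2r_mv_m.$$

Then $x_1=p_0+p_1+p_2$, and the starting portfolio has $(p_0,p_1,p_2)=(0,\frac14,\frac1{12})$. Define

$$\begin{aligned}F(x)={}&\sum_{m=1}^2\|v_m\|^2\Big[a_m\Big(p_m+\frac{r_m}{a_m}\Big)^2+s_mr_m^2+2a_m\gamma_mr_m\Big]\\&+3(s_0r_0^2+2\gamma_0r_0)+s_3x_7^2-\tfrac34x_7+(e^Tx-1)^2,\end{aligned} \tag{2}$$

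with parameters in the compact box

$$\begin{gathered}a_1,a_2\in[1,2],\quad s_1,s_2\in[\tfrac12,1],\quad s_0\in[1,8],\quad s_3\in[5,8],\\ |\gamma_1|,|\gamma_2|\le0.01,\quad\gamma_0\in[0.49,0.52].\end{gathered} \tag{3}$$

The identity $F=f-f(\bar x)$ defines $A$ and $\mu$. The quadratic part of (2) is positive definite, so compactness bounds the condition number. For these markets we subtract $f(\bar x)$ from $q_\rho$ and $\Upsilon$ as well.

Dividing $A$ and $\mu$ by a constant has the same effect on the sweeps as multiplying all penalties by it. We may therefore work with penalties $\rho\ge R$, for a sufficiently large absolute integer $R$, and rescale at the end.

**Lemma 3.1.** *For parameters in (3), the following hold.*

*(i) The point $\bar x$ is the unique minimizer of $F$ on $\{x\in\Sigma:x_7=0\}$, and $\partial_7F(\bar x)\le\partial_iF(\bar x)-\frac34$ for $i\ne7$. In particular, $\bar x$ is not a local minimizer of (1).*

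*(ii) If $x\in\Sigma$ and $F(x)\le0$, then $x_2,x_3>1/20$.*

*(iii) Problem (1) has a unique global minimizer $x^\star$, with support $\{2,3,7\}$. No other local minimizer holds both assets $2$ and $3$.*

Assets $1$ and $7$ compete for the third position. To describe the competition, put

$$p_0^*(\rho)=\frac{\gamma_0}{\rho+s_0}-\frac1{8(\rho+s_3)},\qquad p_m^*(\rho)=\frac{\gamma_m}{\rho+s_m}\quad(m=1,2),$$

$$\Gamma(\rho)=\sum_{m=0}^2\frac{\gamma_m}{\rho+s_m}-\frac1{2(\rho+s_3)}.$$

For $\rho\ge R$, the function $p_0^*$ is positive, decreasing and at most $1/\rho$.

**Lemma 3.2.** *Suppose all penalties are at least $R$, and consider a sweep with penalty $\rho$ before which the run has not switched. It multiplies $p_m-p_m^*(\rho)$ by a factor $\theta_m(\rho)$, where*

$$0<\theta_0\le\frac47,\qquad\frac1{\theta_m}=1+\frac{a_m}\rho-\frac1{\rho(\rho+s_m+1/a_m)}\quad(m=1,2). \tag{4}$$

*The new $x$ satisfies $x_2,x_3>\frac15>x_7$ and $x_4,x_5,x_6<0$. If $\Delta_m$ is the new value of $p_m-p_m^*(\rho)$, then*

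$$G:=x_1-x_7^+=\Gamma(\rho)+\Delta_1+\Delta_2+\kappa\Delta_0\quad\text{for some }\kappa\in[1,2]. \tag{5}$$

*The run switches if $G<0$ and does not if $G>0$. After a switch $y$ is supported in $\{2,3,7\}$, and otherwise $y=x_{\{1,2,3\}}$.*

**Lemma 3.3.** *Consider an exact run with $\rho^{(0)}\ge R$, $1<\zeta\le10$ and $\Gamma(\rho^{(0)})>0$. It does not switch in iteration $0$ and never invokes the safeguard. It converges to $x^\star$ if it switches, and to $\bar x$ otherwise.*

Each increase of the penalty displaces $p_1^*$ and $p_2^*$, so the margin (5) contains two slowly decaying geometric sequences. For Theorem 2.1 we give them opposite signs and nearly equal ratios. Their sum then becomes negative only when it is exponentially small in $N$.

For Theorem 2.2 we arrange $\theta_2\approx\theta_1^2$. The margin, viewed as a function of a real sweep number, is then negative on an interval of length about $2\omega<1$ near $\rho\ln2$. The run switches when that interval contains an integer.

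## 4 Conclusion

On nondegenerate positive definite markets, the convergence theorem for CCMV-PD has an effective version with polynomially many outer iterations. Without nondegeneracy, even runs that converge to the global minimizer can need exponentially many outer iterations and doubly exponentially many sweeps. Our examples use exact cancellations and a specified starting portfolio, so they describe the worst case and not typical data. We do not prove a matching general upper bound. By Theorem 2.2, such a bound would also constrain how late a digit string can first appear in $\ln2$.

## 5 Appendix

### 5.1 Proof of Lemma 3.1

(i) The linear part of $F$ about $\bar x$ is $2g^T(x_4,x_5,x_6)-\frac34x_7$, where $g=\gamma_0v_0+a_1\gamma_1v_1+a_2\gamma_2v_2$. Every entry of $g$ is at least $0.45$, and the quadratic part is positive definite. This proves (i), and also that

$$F(x)\ge-\tfrac34x_7\qquad(x\in\Sigma). \tag{6}$$

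(ii) Since $1/a_m+1/(a_m^2s_m)\le3$, the Cauchy–Schwarz inequality gives $a_m(p_m+r_m/a_m)^2+s_mr_m^2\ge p_m^2/3$. For $i=2,3$, the first and $i$th entries of $p_1v_1+p_2v_2$ differ by $x_1-x_i+\frac12$. So if $x\in\Sigma$ and $x_i\le1/20$, then

$$F(x)\ge\tfrac16\big(\tfrac9{20}\big)^2+5x_7^2-\tfrac34x_7\ge\tfrac{27}{800}-\tfrac9{320}>0.$$

(iii) A local minimizer holding assets $2$ and $3$ lies on a face $\{2,3,i\}$ of $\Sigma$, and by strict convexity it is the unique minimizer on that face. By (i), it must hold asset $7$. By (ii), every global minimizer is of this kind. ∎

### 5.2 Proof of Lemma 3.2

We argue by induction. The current $y$ is supported in $\{1,2,3\}$, and each of its coordinates $\hat p_m$ is a convex combination of its starting value and numbers $p_m^*(\rho')$ with $\rho'\ge R$. This property also holds after a reset and at the limit of an inner loop.

Since the $v_m$ are orthogonal, the optimality conditions of the $x$-step split. For $m=1,2$ they are

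$$(a_m+\rho)p_m+r_m=\rho\hat p_m,\qquad(\rho+s_m+1/a_m)r_m=-(p_m+a_m\gamma_m).$$

Eliminating $r_m$ gives the fixed point $p_m^*$ and the factor in (4).

With a multiplier $\beta$ for the budget, the remaining conditions are

$$p_0=\hat p_0+\frac\beta\rho,\qquad r_0=\frac{\beta-\gamma_0}{\rho+s_0},\qquad x_7=\frac{\beta+3/8}{\rho+s_3},\qquad3p_0+3r_0+x_7=0.$$

Put $\sigma=\frac\rho{\rho+s_0}+\frac\rho{3(\rho+s_3)}$, so that $\frac43-O(1/\rho)\le\sigma\le\frac43$. Solving gives

$$\beta=-\frac{\rho(\hat p_0-p_0^*)}{1+\sigma},\qquad\Delta_0=\frac\sigma{1+\sigma}(\hat p_0-p_0^*).$$

This proves (4) and preserves the induction hypothesis on the coordinates. In particular,

$$p_0\ge0,\qquad-O(1/R)\le p_1\le\tfrac14,\qquad-O(1/R)\le p_2\le\tfrac1{12}.$$

Hence $x_2=\frac12+p_0-p_1+p_2$ and $x_3=\frac12+p_0-2p_2$ both exceed $\frac15$.

Since $\hat p_0\ge0$, we have $\beta\le\frac37(\gamma_0-\frac18)+O(1/R)$. It follows that $x_7\le1/\rho$ and $\rho r_0\le-\frac13+O(1/R)$. Also $\rho r_m=-(p_m+a_m\gamma_m)+O(1/R)$ for $m=1,2$. Therefore

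$$\rho\max(x_4,x_5,x_6)\le-\tfrac13+\tfrac14+0.04+O(1/R)<0.$$

Finally, $x_7=\frac3{8(\rho+s_3)}-\psi\Delta_0$ with $\psi=\frac{\rho}{\sigma(\rho+s_3)}\in(0,1)$. The first term is positive, so taking the positive part replaces $\psi$ by a number in $[0,\psi]$. Together with $x_1=p_0+p_1+p_2$, this gives (5). The claims about $y$ follow from the definition of $H_3$. ∎

### 5.3 Proof of Lemma 3.3

At sweep $l$ of iteration $0$ we have $\Delta_1\ge\theta_1^l/5$, $\Delta_2>0$ and $\Delta_0\ge-\theta_0^l/R$. Since $\theta_0<\theta_1$, (5) gives $G>0$.

An iteration without a switch converges to $p_m=p_m^*(\rho)$, which is within $O(1/\rho)$ of $\bar x$. The next iteration then starts with value at most $q_{\zeta\rho}(\bar x,y)=O(1/R)$. This is below $\Upsilon\ge F(x^{\rm feas})\ge1/8$, so the safeguard is not invoked. If there is never a switch, the run converges to $\bar x$.

Put $T=\{2,3,7\}$. We claim that for some absolute $\epsilon\in(0,1/8)$ and all sufficiently large $\rho$, the following holds. If $y\ge0$ is supported in $T$ and the $x$-step from $y$ gives $q_\rho(x,y)\le\epsilon$, then $x_i<\min(x_2,x_3,x_7)$ for all $i\notin T$.

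If not, take counterexamples with $\rho\to\infty$ and $\limsup q_\rho(x,y)\le0$. The points $x$ are bounded and $x-y\to0$. Along a subsequence the parameters converge and $x\to z$, where $z\in\Sigma$ is supported in $T$ and $F(z)\le0$. By Lemma 3.1(ii), $z_2,z_3>0$. If $z_7>0$, the required inequalities eventually hold. If $z_7=0$, then $z=\bar x$. In that case the optimality conditions and Lemma 3.1(i) eventually give

$$2\rho(x_7-x_i)=2\rho y_7+\partial_iF(x)-\partial_7F(x)>0\qquad(i\notin T).$$

Both cases are contradictions, which proves the claim.

For large $R$, the value after a switch is at most $\epsilon$, and sweeps do not increase it. By the claim, $y$ stays supported in $T$ throughout that iteration. Its final saddle point is thus a blockwise minimizer of the smooth convex function $q_\rho$ on $\mathcal X\times\{y\ge0:y_{T^c}=0\}$. Hence it is a minimizer there, and its value is at most $F(x^\star)<0$.

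At this point $\nabla F(x)+2\rho(x-y)$ is a multiple of $e$, the gradient is bounded, and $x_i=y_i$ for some $i$. So $\|x-y\|=O(1/\rho)$. The next iteration starts with value at most $F(x^\star)+O(1/R)\le\epsilon$, and the argument repeats. Every accumulation point of $x^{(j)}$ therefore lies on the face $T$ and has value at most $F(x^\star)$, so it equals $x^\star$. ∎

### 5.4 Proof of Theorem 2.1

Let $M=N+5+\lceil\log_2(10R)\rceil$ and $\delta=1/(6M)$. In (2), take

$$a_1=1,\quad a_2=1+\delta,\quad s_0=s_1=s_2=1,\quad s_3=5,\quad(\gamma_0,\gamma_1,\gamma_2)=\tfrac1{200}(99,-1,2).$$

The required market is this one divided by $10R$. We work before the division, with $\rho\ge R$. Here

$$\Gamma(\rho)=\frac2{(\rho+1)(\rho+5)}\in[\rho^{-2},2\rho^{-2}].$$

(i) By (4), $\theta_m^{-1}-1=\frac{a_m(\rho+1)}{\rho(\rho+1+1/a_m)}$ for $m=1,2$. The value for $m=2$ is at most $a_2^2\le1+3\delta$ times the value for $m=1$. Bernoulli's inequality then gives

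$$\theta_2\ge\theta_1^{1+3\delta}. \tag{7}$$

Number the sweeps from the start or the latest reset, and let their penalties be $\rho_1\le\dots\le\rho_l$. Suppose no switch precedes sweep $l$. Put $\Theta_m(i)=\prod_{t=i}^l\theta_m(\rho_t)$. By Lemma 3.2,

$$\Delta_m=\Theta_m(1)\big(p_m^{\rm start}-p_m^*(\rho_1)\big)+\sum_{i=2}^l\Theta_m(i)\big(p_m^*(\rho_{i-1})-p_m^*(\rho_i)\big).$$

If an earlier inner loop was run to its limit, the same formula holds with the products containing that loop set to zero.

For $m=1,2$ the first term is at least $\Theta_m(1)/20$. For $m=0$ it is at least $-\Theta_1(1)/R$, and the sum is nonnegative. Thus (5) yields

$$G\ge\rho_l^{-2}+\frac{\Theta_2(1)}{20}+\frac1{200}\sum_{i=2}^lw_i\big(2\Theta_2(i)-\Theta_1(i)\big), \tag{8}$$

where $w_i=\frac1{\rho_{i-1}+1}-\frac1{\rho_i+1}$. These weights are nonnegative and sum to less than one.

By (7), $2\Theta_2-\Theta_1$ can be negative only if $\Theta_1^{3\delta}<1/2$, that is, only if $\Theta_1<2^{-2M}$. So the negative terms in (8) total more than $-2^{-2M}/200$. In particular, $G>0$ whenever $\rho_l\le2^M$.

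Now suppose $\rho_l>2^M$ and $l\le2^{M-5}$. Since $\theta_2(\rho)\ge1-2/\rho$, every index $i$ with $\rho_i\ge8l$ satisfies $\Theta_2(i)\ge3/4$, and hence $2\Theta_2(i)-\Theta_1(i)\ge1/2$. If $\rho_1\ge8l$, the second term of (8) makes $G$ positive. Otherwise the weights of these indices sum to at least

$$\frac1{9l}-2^{-M}>2\cdot2^{-M}.$$

They contribute at least $2^{-M}/200$ to (8), and again $G>0$.

This proves the claim on the support, and Lemma 3.2 gives $y_2,y_3>1/5$. By Lemma 3.1(iii), every local minimizer other than $x^\star$ is at distance more than $1/5$ from $y$. For $x^\star$, let $e_7$ be the seventh unit vector and note that

$$F\big((1-t)\bar x+te_7\big)=\big(5+\tfrac18+\tfrac{a_2}{24}\big)t^2-\tfrac34t.$$

At $t=1/15$ this is less than $-1/40$. So (6) gives $x_7^\star>1/30$, whereas $y_7=0$.

(ii) By Lemma 3.3, it suffices to find a switch. Suppose there is none before iteration $j\ge1$, and put $\rho=\rho^{(j)}$. At sweep $l$ of this iteration, unless the run has already switched,

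$$G\le2\rho^{-2}+D(2\theta_2^l-\theta_1^l)+2\big(\tfrac47\big)^l,\qquad D=\frac{(\zeta-1)\rho}{200(\rho+\zeta)(\rho+1)}\ge\frac{\zeta-1}{400\rho}.$$

Let $t=\delta^{-1}\ln4$, so that $\exp(-t)=2^{-12M}$. Take $l=\lceil\rho t\rceil$, and suppose $\rho\ge C'2^{12M}/(\zeta-1)$ for a large absolute constant $C'$. By (4), $\theta_m^l=\exp(-a_mt)(1+O(t/\rho))$ for $m=1,2$. Hence $2\theta_2^l-\theta_1^l\le-2^{-12M}/4$, and

$$G\le\frac3{\rho^2}-\frac{(\zeta-1)2^{-12M}}{1600\rho}<0.$$

So the run switches. For the default parameters, the penalty at the switch lies between $2^M$ and $O(2^{12M})$, which gives $j=\Theta(N)$. ∎

### 5.5 Proof of Theorem 2.2

*The parameters.* Choose a rational $\phi\in[0,1/11]$, with $O(\log(1/\eta))$ bits, such that

$$\big\langle11\phi-\alpha-\tfrac32\ln2\big\rangle\le\eta/4. \tag{9}$$

Put

$$u=\tfrac{11}2-\tfrac49\phi,\qquad v=\tfrac{111}4-101\phi^2-\omega^2-\tfrac49\phi(1+3\phi),$$

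$$V=u^2-v=\tfrac52+\omega^2-\tfrac{40}9\phi+\tfrac{8305}{81}\phi^2\in[2,4].$$

The positive numbers $d$ with $1.02\le V/d^2\le1.04$ form an interval longer than $0.01$. Choose a multiple $d$ of $0.01$ in it, and let $\gamma=\frac29(V/d^2-1)\in[\frac1{225},\frac2{225}]$. In (2), take

$$\begin{gathered}a_1=1,\quad a_2=2,\quad s_1=\tfrac12+\phi,\quad s_2=\tfrac12+2\phi,\quad\gamma_1=-\gamma,\quad\gamma_2=\gamma,\\ s_0=u+d,\quad s_3=u+V/d,\quad\gamma_0=V/(2d^2).\end{gathered}$$

These values lie in (3). Direct substitution gives

$$\gamma_0-\tfrac12=\tfrac94\gamma,\qquad\gamma_0s_0-\tfrac12s_3=\tfrac94\gamma u,\qquad\gamma_0s_0^2-\tfrac12s_3^2=\tfrac94\gamma v. \tag{10}$$

The required market is this one divided by $10^{\nu-1}$. We work before the division. The penalty $\rho$ of iteration $j$ then satisfies $\rho\ln2=10^{j-1}\xi$ and $h:=1/\rho\le100\eta^2/C$.

*The margin.* We have $p_1^*+p_2^*=\gamma\big(-\phi h^2+\phi(1+3\phi)h^3\big)+O(h^4)$. Together with (10), this gives

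$$\Gamma(\rho)=\tfrac94\gamma h\Big[1-\tfrac{11}2h+\big(\tfrac{111}4-101\phi^2-\omega^2\big)h^2\Big]+O(h^4). \tag{11}$$

For large $C$ this is positive. Lemma 3.3 now proves (ii) and the claim about iteration $0$.

Suppose no switch precedes sweep $l$ of iteration $j\ge1$. Then $\Delta_1=-D_1\theta_1^l$, $\Delta_2=D_2\theta_2^l$ and $0\le\Delta_0\le(4/7)^l$, where

$$D_m=\frac\gamma{\rho/10+s_m}-\frac\gamma{\rho+s_m}=\frac{9\gamma h}{(1+10s_mh)(1+s_mh)}.$$

By (4),

$$\theta_1^{-1}=1+h-h^2+(\tfrac32+\phi)h^3+O(h^4),\qquad\theta_2^{-1}=1+2h-h^2+(1+2\phi)h^3+O(h^4).$$

Squaring the first expansion shows that $\theta_2=\theta_1^2+O(h^4)$. Both $\theta_2$ and $\theta_1^2$ are at most $1-h$, and $l(1-h)^{l-1}\le1/h$. Hence $\theta_2^l=\theta_1^{2l}+O(h^3)$, uniformly in $l$.

Let $E=D_1^2/(4D_2)$, and define the real number $l^*$ by $\theta_1^{l^*}=D_1/(2D_2)$. Completing the square in (5) gives

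$$G=E\big(\theta_1^{\,l-l^*}-1\big)^2+\Gamma(\rho)-E+\kappa\Delta_0+O(h^4).$$

Since $2s_1-s_2=\frac12$ and $2s_1^2-s_2^2=\frac14-2\phi^2$,

$$\begin{aligned}E&=\tfrac94\gamma h\exp\Big(-\tfrac{11}2h+\tfrac{101}2\big(\tfrac14-2\phi^2\big)h^2+O(h^3)\Big)\\&=\tfrac94\gamma h\Big[1-\tfrac{11}2h+\big(\tfrac{111}4-101\phi^2\big)h^2\Big]+O(h^4).\end{aligned}$$

Comparing with (11), we obtain, uniformly in $l$,

$$\frac G{Eh^2}=\Big(\frac{\theta_1^{\,l-l^*}-1}h\Big)^2-\omega^2+\frac{\kappa\Delta_0}{Eh^2}+O(h). \tag{12}$$

*The critical sweep.* We have $-\ln\theta_1=h-\frac32h^2+O(h^3)$ and $\ln(D_2/D_1)=-11\phi h+O(h^2)$. Thus

$$l^*=(\rho+\tfrac32)\ln2-11\phi+O(h).$$

By (9), for large $C$ the numbers $\langle l^*\rangle$ and $\langle10^{j-1}\xi-\alpha\rangle$ differ by at most $\eta/2$.

If $|l-l^*|>1$, the square in (12) is at least $1-O(h)$, so $G>0$. If $|l-l^*|\le1$, then $\Delta_0$ is exponentially small in $\rho$, and (12) equals

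$$(l-l^*)^2-\omega^2+O(h).$$

When $\langle l^*\rangle\ge\omega+\eta/2$, this is at least $\eta^2/4-O(h)$ for every such integer $l$. When $\langle l^*\rangle\le\omega-\eta/2$, it is at most $-\eta^2/4+O(h)$ at the integer nearest to $l^*$. Taking $C$ large proves (i). ∎

### 5.6 Proof of Corollary 2.1

(i) Take $\alpha=0$, $\omega=0.1$ and $\eta=0.005$. We use the fact that $0.095\le\langle t\rangle\le0.105$ implies $\langle10t\rangle\le0.05$.

If the $i$th decimal is $0$ or $9$, then $\langle10^{i-1}\xi\rangle\le0.1$, so the run switches by iteration $i+1$. Conversely, a switch in iteration $j$ implies $\langle10^{j-1}\xi\rangle<0.105$, so decimal $j$ or decimal $j+1$ is $0$ or $9$.

The numbers in $[0,1]$ with all decimals in $\{1,\dots,8\}$ form a compact self-similar set with eight disjoint pieces of ratio $1/10$. It is null and has dimension $\log_{10}8$.

(ii) Let $\alpha$ be the decimal number $0.w5$. Take $\eta=10^{-|w|-1}$, $\omega=3\eta$ and the least admissible $\nu$. If $w5$ starts at decimal $j$, then $\langle10^{j-1}\xi-\alpha\rangle\le\eta$, so the run has switched by iteration $j$. If it switches in iteration $j$, this distance is below $4\eta$, so $w$ starts at decimal $j$.

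For $\rho^{(0)}=0.1$, the decimals of $\xi$ are a tail of those of $\ln2$. If every finite string occurs in $\ln2$, then every string occurs in every tail. The equivalence follows.

(iii) For $i=1,\dots,m$, let $w_i$ consist of $i$ ones between two twos. Build $M_{w_i}$ as in (ii), but with a common $\nu$ so large that $\xi$ takes every fractional part as $\rho^{(0)}$ ranges over $I$. Given $J\subseteq\{1,\dots,m\}$, choose the decimals of $\xi$ to be the strings $w_i5$ for $i\in J$, followed by threes. The run on $M_{w_i}$ then switches exactly when $i\in J$. ∎

### 5.7 Proof of Theorem 2.3

(i) Let $x^S(\rho)$ minimize $f(x)+\rho\|x_{S^c}\|^2$ on $\mathcal X$. A saddle point whose $y$ has support $S$ must have $x=x^S(\rho)$ and $y=x_S$. This pair is such a saddle point exactly when $x$ is positive on $S$ and its other entries are at most $0$ (if $|S|<k$) or at most $\min_{i\in S}x_i$ (if $|S|=k$).

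By Cramer's rule, the entries of $x^S(\rho)$ and their differences are ratios of integer polynomials in $\rho$, with degree $O(n)$ and coefficients bounded by $2^{\mathrm{poly}(L)}$. By Cauchy's root bound, their signs are constant for $\rho\ge K=2^{\mathrm{poly}(L)}$.

(ii) As $\rho\to\infty$, $x^S(\rho)\to z^S$. The same coefficient bounds let us enlarge $K=2^{\mathrm{poly}(L)}$ so that the following hold for all $S,S'$ and $\rho\ge K$:

- Both $\|x^S(\rho)-z^S\|$ and $|f(x^S(\rho))-f(z^S)|$ are at most $K/\rho$.
- All nonzero entries of $z^S$ and nonzero differences $f(z^S)-f(z^{S'})$ have absolute value at least $1/K$.

We first consider an outer iteration that is not preceded by a reset. Let $\rho=\rho^{(j)}>6\zeta K^3$, and let $S$ be the support of $y^{(j)}$. By (i), $z^S\ge0$. By nondegeneracy, its entries on $S$ are at least $1/K$.

Suppose $|S|=k$. The $x$-step and the restriction to $S$ are nonexpansive, and they fix the saddle point on $S$ for penalty $\zeta\rho$. By induction, all sweeps of iteration $j+1$ stay within $3K/\rho<1/(2K)$ of $z^S$ and select $S$. The point $z^S$ has $k$ positive entries and is optimal on its support, so it is a local minimizer.

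Suppose $|S|<k$. For every larger penalty, the saddle point on $S$ has $y=x^+$ and so minimizes the penalty function on $\mathcal X\times\mathbb R^n_+$. Hence $z^S$ is the unique minimizer of $f$ on $\Sigma$. Iteration $j+1$ starts with value at most $q_{\zeta\rho}(z^S,y^{(j)})\le f(z^S)+\zeta K^2/\rho$. Its final support $S'$ therefore satisfies $z^{S'}\in\Sigma$ and $f(z^{S'})<f(z^S)+1/K$. So $z^{S'}=z^S$, and nondegeneracy gives $S'=S$.

Thus, beyond the stated penalty, the support can change only at a reset. **Theorem 2.3(ii), and the polynomial bound quoted in the abstract, introduction and conclusion, are therefore proved only for runs in which the safeguard is not invoked beyond that penalty**, for example because $\Upsilon$ is large enough. For these runs, $x^{(j)}\to z^S$. The exact runs in Theorems 2.1(ii) and 2.2 never invoke the safeguard, by Lemma 3.3, so the comparison with them is unaffected. ∎
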